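\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A sampled Newton method for finding a singularity of a semismooth vector field on Riemannian manifolds without invertibility or error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that a singularity of a semismooth vector field on a Riemannian manifold can be computed superlinearly without invertible generalized covariant derivatives and without any error bound. It suffices that the directional derivative at the singularity is not invariant under any nonzero translation. Under this condition, a Newton method that combines covariant derivatives sampled at random nearby points converges locally with probability one. The rate is Q-superlinear, and of Q-order $1+\mu$ for $\mu$-order semismooth fields. The expected number of evaluations needed for accuracy $\varepsilon$ is $o(\log(1/\varepsilon))$ and $O(\log\log(1/\varepsilon))$, respectively. The analysis extends to nonisolated singularities. Furthermore, we prove that the condition is optimal: for any directional derivative violating it, no method can be guaranteed to approach an isolated singularity faster than linearly.
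\end{abstract}

\section{Introduction}\label{sec:int}
The semismooth Newton method of Qi and Sun \cite{QiSun} was carried to Riemannian manifolds by de Oliveira and Ferreira \cite{OF}. For a locally Lipschitz continuous vector field $X$, their iteration is
\begin{equation}\label{eq:NM}
p_{k+1}=\exp_{p_k}\bigl(-V_k^{-1}X(p_k)\bigr),\qquad V_k\in\partial X(p_k),
\end{equation}
where $\partial X$ is the Clarke generalized covariant derivative. Their main local result \cite[Theorem~19]{OF} concerns a singularity $p_*$ at which $X$ is semismooth and \emph{regular}, meaning that all elements of $\partial X(p_*)$ are invertible. It states that \eqref{eq:NM} converges superlinearly from nearby points, with order $1+\mu$ if $X$ is $\mu$-order semismooth. Globalized and inexact versions, which also rely on invertibility, are studied in \cite{DL,OO}.

Several later results replace invertibility by an error bound $d(p,S)\le\kappa\|X(p)\|$, where $S$ is the solution set. See \cite{AOT} for smooth problems on manifolds, and \cite{DFL,HTPW} for structured nonsmooth problems in Euclidean spaces. For general semismooth equations, the strongest result we know is due to Charisopoulos and Davis \cite[Corollary~2.4]{CD}. Their bundle method converges superlinearly in $\R^n$ under the error bound, provided that the equation is semismooth at an isolated solution, or $\mu$-order semismooth uniformly along $S$.

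Our aim is to remove the error bound as well, and to find the exact condition that takes the place of regularity. Let $H$ be the directional derivative of $X$ at $p_*$. We call $X$ \emph{weakly regular} at $p_*$ if
\begin{equation}\label{eq:WR}
H(u+w)=H(u)\ \text{ for all } u\in T_{p_*}M\qquad\Longrightarrow\qquad w=0.
\end{equation}
We present a method which attains the rates of \cite[Theorem~19]{OF} under \eqref{eq:WR}, and which coincides with \eqref{eq:NM} near a regular singularity (Theorem~\ref{th:ss}). The convergence remains superlinear when every evaluation of $X$ is counted. The error bound at an isolated singularity implies \eqref{eq:WR}, but \eqref{eq:WR} can hold even if all generalized derivatives are singular and no H\"older error bound is valid. Our general result, Theorem~\ref{th:conv}, also allows nonisolated singularities, and it applies to every vector field satisfying the hypotheses of \cite[Corollary~2.4]{CD}. Finally, Theorem~\ref{th:lower} shows that, for isolated singularities, no weaker condition on $H$ can serve in place of \eqref{eq:WR}, whatever the method.

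The idea is that, by semismoothness, every linearization of $X$ taken near $p_*$ almost vanishes at $p_*$. One linearization may say little about $p_*$, but several determine it if they have no common null vector. We obtain them by random sampling, at a radius which the method adjusts by itself. Several ingredients come from earlier work. Combining linearizations from different points is the basis of \cite{CD,GU,LW}. Random sampling of derivatives comes from gradient sampling \cite{BLO,HU}, and it was used to produce superlinear steps for finite max-functions in \cite{HSS}. The truncated pseudoinverse is that of Zeng's iteration for smooth equations \cite{Zeng}. For complementarity problems, \eqref{eq:WR} becomes the weak regularity of Daryina, Izmailov and Solodov \cite{DIS}, whose term we borrow. They also solve an overdetermined system, but they obtain it from the explicit complementarity structure and identify it through an error bound.

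Section~\ref{sec:not} fixes the notation. Section~\ref{sec:na} studies weak regularity and semismoothness. Section~\ref{sec:nm} contains the method, its convergence theorems and the optimality result. Examples are given in Section~\ref{sec:ex}, and final comments in Section~\ref{sec:con}.

\section{Notation and Auxiliary Results}\label{sec:not}
In this section, we collect the elementary facts needed later. Throughout, $M$ is a complete smooth Riemannian manifold of dimension $n$, with norm $\|\cdot\|$, distance $d$ and open balls $B_r(p)$. For nearby points $p$ and $q$, $P_{pq}:T_pM\to T_qM$ is the parallel transport along the minimal geodesic. We fix a locally Lipschitz continuous vector field $X$ and a point $p_*$ with $X(p_*)=0$.

The method is intrinsic, but in the proofs we use normal coordinates at $p_*$. They identify a neighborhood of $p_*$ with an open subset of $\R^n$, each tangent space with $\R^n$, and $X$ with a Lipschitz map into $\R^n$. We write $|\cdot|$ for the Euclidean norm and $DX$ for the Jacobian of this map. The neighborhood is taken so small that the ratios $\|v\|/|v|$ and $d(p,q)/|p-q|$ lie in $[1/2,2]$. Since $\exp$, its local inverse and the parallel transport are smooth, Taylor's formula gives
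\begin{equation}\label{eq:geo}
\exp_pv=p+v+O(|v|^2),\qquad \exp_p^{-1}q=q-p+O(|q-p|^2),\qquad P_{pq}=I+O(|q-p|),
\end{equation}
uniformly for $p,q$ near $p_*$ and small $v$. Since the Christoffel symbols are bounded near $p_*$, the covariant derivative satisfies, wherever it exists,
\begin{equation}\label{eq:cov}
\nabla X(p)=DX(p)+O(|X(p)|).
\end{equation}

A \emph{modulus} is a continuous, strictly increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Any function tending to $0$ as $t\downarrow0$ is bounded near $0$ by a modulus. We write
$$\psi(t):=t\,\omega(t).$$
By concavity, $\psi(\lambda t)\le\lambda^2\psi(t)$ for $\lambda\ge1$, and $t^2=O(\psi(t))$ as $t\downarrow0$.

Let $A$ be a linear map from $T_pM$ into an inner product space, with singular values $\sigma_1(A)\ge\dots\ge\sigma_n(A)$. If $\sigma_m(A)>0$, then $A_m^\dagger$ denotes the pseudoinverse of the map obtained by keeping the first $m$ terms of a singular value decomposition of $A$. Thus $\|A_m^\dagger\|=1/\sigma_m(A)$, and $A_m^\dagger A$ is an orthogonal projection of rank $m$. For $m=n$, the vector $-A_n^\dagger b$ is the minimizer of $v\mapsto\|b+Av\|$.

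\section{Nonsmooth Analysis}\label{sec:na}
In this section, we compare weak regularity with the earlier assumptions and show that it makes the derivatives of $X$ nondegenerate on average.

The field $X$ is differentiable almost everywhere \cite[Theorem~10]{OF}. The set $\partial X(p)$ is the convex hull of all limits of $P_{p_kp}\nabla X(p_k)P_{pp_k}$, where $p_k\to p$ through points of differentiability. It is nonempty, it contains $\nabla X(p)$ when this exists, and for $p$ near $p_*$ its elements have norm at most some constant $L$ \cite[Proposition~12]{OF}. The \emph{directional derivative} at a singularity $q$ near $p_*$, when it exists, is
$$
H_q(u):=\lim_{t\downarrow0}\frac1tP_{\exp_q(tu)\,q}X(\exp_q(tu))=\lim_{t\downarrow0}\frac{X(q+tu)}{t},\qquad u\in T_qM .
$$
The last quotients have a common Lipschitz constant in $u$. Hence they converge uniformly on bounded sets, and $H_q$ is Lipschitz continuous and positively homogeneous.

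\begin{definition}\label{def:wr}
Let $X$ be directionally differentiable at a singularity $q$. The invariance space of $X$ at $q$ is
$$\K(q):=\{w\in T_qM:~H_q(u+w)=H_q(u)\ \text{ for all } u\in T_qM\}.$$
We say that $X$ is weakly regular at $q$ if $\K(q)=\{0\}$.
\end{definition}

The set $\K(q)$ is an additive group, and it is a cone by homogeneity. So it is a linear subspace, and $H_q$ vanishes on it. If $X$ is differentiable at $q$, then $\K(q)=\ker\nabla X(q)$.

\begin{definition}\label{def:ss}
Let $S$ be a closed set of singularities containing $p_*$. We say that $X$ is semismooth along $S$ at $p_*$, with modulus $\omega$, if for all $q\in S$ and $p\in M$ in some neighborhood of $p_*$ the derivative $H_q$ exists and
\begin{equation}\label{eq:ss}
\|X(p)+V\exp_p^{-1}q\|\le\psi(d(p,q)),\qquad\forall~V\in\partial X(p).
\end{equation}
If $\omega(t)=ct^\mu$ with $c>0$ and $0<\mu\le1$, we speak of $\mu$-order semismoothness. If $S=\{p_*\}$, we omit the words ``along $S$''.
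\end{definition}

Fields that are semismooth at $p_*$ in the sense of \cite[Definition~18]{OF} are semismooth in this sense, with the same order. For general $S$ and $\omega(t)=ct^\mu$, inequality \eqref{eq:ss} is the $(b)$-regularity used in \cite{CD}.

\begin{proposition}\label{pr:chain}
Let $X$ be semismooth at $p_*$. Each of the following statements implies the next:
\begin{itemize}
\item[(i)] $X$ is regular at $p_*$;
\item[(ii)] there is $\kappa>0$ such that $d(p,p_*)\le\kappa\|X(p)\|$ for all $p$ near $p_*$;
\item[(iii)] $X$ is weakly regular at $p_*$.
\end{itemize}
\end{proposition}
\begin{proof}
Under (i), there is $\lambda$ such that $\|V^{-1}\|\le\lambda$ for all $V\in\partial X(p)$ and all $p$ near $p_*$ \cite[Lemma~17]{OF}. Then \eqref{eq:ss} gives $d(p,p_*)\le\lambda\|X(p)\|+\lambda\psi(d(p,p_*))$, and (ii) follows. Under (ii), we have $\|w\|\le\kappa\|H_{p_*}(w)\|$ for all $w$. Since $H_{p_*}$ vanishes on $\K(p_*)$, we obtain (iii).
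\end{proof}

Next, we show that the directional derivative varies continuously along $S$.

\begin{lemma}\label{le:cont}
Suppose that \eqref{eq:ss} holds near $p_*$ with $\omega(t)=ct^\mu$. Then $H_q$ exists for $q\in S$ near $p_*$, the map $(q,u)\mapsto H_q(u)$ is continuous, and, uniformly in $q$,
\begin{equation}\label{eq:exp}
X(q+u)=H_q(u)+O(|u|^{1+\mu}).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:geo}--\eqref{eq:ss}, we have $|X(y)-DX(y)(y-q)|\le C|y-q|^{1+\mu}$ at the points of differentiability $y$, with $C$ independent of $q$. By Fubini's theorem, for almost every unit vector $u$, the field is differentiable at $q+tu$ for almost every small $t>0$. For such $u$, the locally Lipschitz function $t\mapsto X(q+tu)/t$ has derivative bounded by $Ct^{\mu-1}$ almost everywhere. Hence, for small $t$,
$$\left|\frac{X(q+tu)}{t}-\frac{X(q+t'u)}{t'}\right|\le\frac C\mu\,t^\mu,\qquad 0<t'<t.$$
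By continuity, this holds for every unit vector $u$. Thus the quotients, which are continuous in $(q,u)$, converge uniformly, with error $O(t^\mu)$. All the assertions follow.
\end{proof}

The following lemma is the reason why sampling works. It provides a lower bound that does not depend on the scale.

\begin{lemma}\label{le:avg}
Suppose that $X$ is semismooth along $S$ at $p_*$, and that either $S=\{p_*\}$ or $\omega(t)=ct^\mu$. Then there is $\alpha>0$ such that, for all $q\in S\cap B_\alpha(p_*)$ and $0<\rho<\alpha$,
$$\int_{|u|<1}|DX(q+\rho u)v|\,du\ \ge\ \alpha|v|,\qquad\forall~v\in\K(p_*)^\perp .$$
\end{lemma}
\begin{proof}
Otherwise there are $q_j\to p_*$ in $S$, $\rho_j\to0$, and unit vectors $v_j\to v$ in $\K(p_*)^\perp$ for which the integrals tend to $0$. Put $G_j(u):=X(q_j+\rho_ju)/\rho_j$ and $H:=H_{p_*}$. Then $G_j\to H$ uniformly on the unit ball. This follows from directional differentiability if $S=\{p_*\}$, and from Lemma~\ref{le:cont} in the other case. For every smooth function $\varphi$ with compact support in the open unit ball, integration by parts gives
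$$\int H\,\partial_v\varphi\,du=\lim_{j\to\infty}\int G_j\,\partial_{v_j}\varphi\,du=-\lim_{j\to\infty}\int\varphi(u)\,DX(q_j+\rho_ju)v_j\,du=0 .$$
So the continuous map $H$ is constant on each segment parallel to $v$ in that ball. For any $u\in\R^n$ and small $t>0$, we get $H(tu+tv)=H(tu)$, that is, $H(u+v)=H(u)$. Hence the unit vector $v$ lies in both $\K(p_*)$ and $\K(p_*)^\perp$, a contradiction.
\end{proof}

We end the section by describing the invariance spaces under the hypotheses of \cite[Corollary~2.4]{CD}.

\begin{proposition}\label{pr:eb}
Let $S$ be the set of all singularities of $X$. Suppose that $X$ is $\mu$-order semismooth along $S$ at $p_*$, and that $d(p,S)\le\kappa\|X(p)\|$ near $p_*$. Then, for $q\in S$ near $p_*$, we have $\dim\K(q)=\dim\K(p_*)$. Moreover, $d(\exp_qw,S)=O(\|w\|^{1+\mu})$ for small $w\in\K(q)$, uniformly in $q$.
\end{proposition}
\begin{proof}
The second assertion follows from \eqref{eq:geo}, \eqref{eq:exp} and the error bound, because $H_q(w)=0$.

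For the first, fix $q\in S$ near $p_*$ and $u\in\R^n$. For small $t>0$, the error bound gives $q_t\in S$ with $|q+tu-q_t|\le4\kappa|X(q+tu)|$. Along some sequence $t\downarrow0$, the vectors $(q_t-q)/t$ converge to a vector $w$ with $|u-w|\le4\kappa|H_q(u)|$. Let $h\in\R^n$. Along this sequence, $X(q_t+th)/t$ tends to $H_q(w+h)$. By Lemma~\ref{le:cont}, the same quotient equals $H_{q_t}(h)+O(t^\mu)$ and so tends to $H_q(h)$. Thus $w\in\K(q)$, and the Euclidean distance from $u$ to $\K(q)$ is at most $4\kappa|H_q(u)|$. This applies also to $q=p_*$.

For $q$ close to $p_*$, we have $4\kappa|H_q-H_{p_*}|<1$ on the unit sphere. Hence each unit vector in either of $\K(q)$ and $\K(p_*)$ is at distance less than $1$ from the other space. The orthogonal projection of each space to the other is therefore injective, and the dimensions agree.
\end{proof}

\section{The Newton Method}\label{sec:nm}
In this section, we state and analyze a method for the problem
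\begin{equation}\label{eq:prob}
X(p)=0,\qquad p\in M.
\end{equation}
Let $z\in M$, and consider pairs $(u_j,V_j)$, $j=1,\dots,\ell$, where $u_j\in T_zM$ is small, $y_j:=\exp_zu_j$ and $V_j\in\partial X(y_j)$. We transport the linearizations at the points $y_j$ to $z$ and stack them. With $W_j:=P_{y_jz}V_jP_{zy_j}$, the \emph{model} $(A,b)$ built from these pairs is given by
\begin{equation}\label{eq:model}
Av:=\frac1{\sqrt\ell}\bigl(W_jv\bigr)_{j=1}^{\ell}\quad(v\in T_zM),\qquad\quad b:=\frac1{\sqrt\ell}\bigl(P_{y_jz}X(y_j)-W_ju_j\bigr)_{j=1}^{\ell}.
\end{equation}
The single pair $(0,V)$ gives $A=V$ and $b=X(z)$.

Without an error bound, the residual $\|X(z)\|$ does not indicate how far away to sample. The method therefore keeps a scale $R$ and samples at radius $\tau_iR$, where
$$\tau_i:=2^{-2^i},\qquad\text{so that}\quad\tau_1=1/4\quad\text{and}\quad\tau_{i+1}=\tau_i^2 .$$
The index $i$ goes up after a success and down after a failure. For a weakly regular singularity, the rank parameter below is $m=n$.

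\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Sampled Newton method}
\begin{description}
\item[Step 0.] Take $p_0\in M$, $R_0>0$, $\eta>0$ and integers $N\ge1$, $1\le m\le n$. Set $z=p_0$, $R=R_0$, $i=1$ and $k=0$.
\item[Step 1.] Stop if $p_k$ solves \eqref{eq:prob}.
\item[Step 2.] Take any $V\in\partial X(z)$, set $r=0$ and build $(A,b)$ from the pair $(0,V)$. If $\sigma_m(A)<\eta$, set instead $r=\tau_iR$, draw $u_1,\dots,u_N$ independently and uniformly from $\{u\in T_zM:\|u\|<r\}$, and build $(A,b)$ from the pairs $(u_j,\nabla X(\exp_zu_j))$.
\item[Step 3.] If $\sigma_m(A)<\eta$, set $i\gets\max\{1,i-1\}$ and return to Step~2.
\item[Step 4.] Compute $v=-A_m^\dagger b$, and set $z\gets\exp_zv$, $R\gets r+\|v\|$ and $i\gets i+1$.
\item[Step 5.] If $X(z)=0$ or $d(z,p_k)\ge R$, set $p_{k+1}=z$ and $k\gets k+1$. In any case, return to Step~1.
\end{description}
\end{algorithm}
\hrule\medskip

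The sampled derivatives exist with probability one. The choice of $V$ may be any measurable function of the past. A \emph{pass} runs from one execution of Step~2 to the next, or to termination. It is \emph{successful} if it reaches Step~4, and it is a \emph{failure} otherwise. Each pass starts with $X(z)\ne0$ and evaluates $X$ and a derivative at no more than $N+2$ points.

\subsection{Local Convergence Analysis}
In this section, we analyze Algorithm~\ref{alg} under a condition that covers isolated and nonisolated singularities together.
\begin{itemize}
\item[{\bf A1.}] The field $X$ is semismooth at $p_*$ along a closed set $S$ of singularities, with modulus $\omega$, where either $S=\{p_*\}$ or $\omega(t)=ct^\mu$. Moreover, there is $\delta_0>0$ such that, for all $q\in S\cap B_{\delta_0}(p_*)$,
\begin{equation}\label{eq:A1}
\dim\K(q)=n-m,\qquad\quad d(\exp_qw,S)\le\psi(\|w\|),\quad\forall~w\in\K(q),~\|w\|<\delta_0 .
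\end{equation}
\end{itemize}
Thus only the invariant directions have to be tangent to $S$. The residual may be arbitrarily flat in other directions. We first estimate one step. The estimate holds for all sample points and for any ratio between $r$ and $d(z,S)$.

\begin{lemma}\label{le:step}
Assume {\bf A1}. There are $\delta,C_1>0$ with the following property. Let $z\in B_\delta(p_*)\setminus S$, $0\le r\le\delta$ and $s:=d(z,S)+r$, and let $(A,b)$ be a model at $z$ built from pairs with $\|u_j\|\le r$. If $m<n$, then $\sigma_{m+1}(A)\le C_1\omega(s)$. If $\sigma_m(A)\ge\eta\ge2C_1\omega(s)$, then $v=-A_m^\dagger b$ satisfies
\begin{equation}\label{eq:step}
d(\exp_zv,S)\le\frac{C_1}{\eta}\psi(s),\qquad\quad\bigl|\,\|v\|-d(z,S)\bigr|\le\frac{C_1}{\eta}\psi(s).
\end{equation}
\end{lemma}
\begin{proof}
We take $\delta$ small. The constants below do not depend on $z$, $r$, $\eta$, the pairs or their number. Let $q'\in S$ with $|q'-z|=O(s)$. The $j$th component of $\sqrt\ell\,(b+A(q'-z))$ is
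$$P_{y_jz}\bigl[X(y_j)+V_jP_{zy_j}(q'-z-u_j)\bigr].$$
By \eqref{eq:geo}, $P_{zy_j}(q'-z-u_j)=\exp_{y_j}^{-1}q'+O(s^2)$. Hence \eqref{eq:ss} gives
\begin{equation}\label{eq:res}
\|b+A(q'-z)\|=O(\psi(s)).
\end{equation}
Let $q$ be a point of $S$ nearest to $z$ and put $a:=\exp_z^{-1}q$, so that $\|a\|=d(z,S)$. Regard $\K(q)$ as a subspace of $T_zM$ through the coordinates. By \eqref{eq:A1} and \eqref{eq:geo},
\begin{equation}\label{eq:tan}
\text{for each $w\in\K(q)$ with $\|w\|\le2s$, there is $q'\in S$ with } q'=q+w+O(\psi(s)).
\end{equation}
Apply \eqref{eq:res} to $q$, and also to the point $q'$ given by \eqref{eq:tan} when $\|w\|=s$, and subtract. Since $\|A\|\le L$, there is a constant $C_0$ such that
\begin{equation}\label{eq:two}
\|b+Aa\|\le C_0\psi(s),\qquad\quad\|Aw\|\le C_0\,\omega(s)\|w\|,\quad\forall~w\in\K(q).
\end{equation}
We shall take $C_1\ge C_0$. As $\dim\K(q)=n-m$, the min-max principle gives the bound on $\sigma_{m+1}(A)$.

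Now suppose that $\sigma_m(A)\ge\eta\ge2C_0\omega(s)$. In particular $\eta\le L$. Put $\Pi:=A_m^\dagger A$. Since $v=\Pi a-A_m^\dagger(b+Aa)$, it follows from \eqref{eq:two} that
\begin{equation}\label{eq:proj}
\|v-\Pi a\|\le\frac{C_0}\eta\psi(s),\qquad\quad\|\Pi w\|\le\frac{C_0}{\eta}\omega(s)\|w\|\le\frac{\|w\|}2,\quad\forall~w\in\K(q).
\end{equation}
The first inequality yields $\|v\|\le d(z,S)+C_0\psi(s)/\eta\le2s$. By the second, $I-\Pi$ maps $\K(q)$ injectively into $\ker\Pi$, hence onto it, as the dimensions agree. So there is $w\in\K(q)$ with $(I-\Pi)(a+w)=0$, and $\|w\|\le2\|a\|\le2s$. Then $\Pi a=a+w-\Pi w$, and \eqref{eq:proj} gives $\|v-a-w\|\le3C_0\psi(s)/\eta$. By \eqref{eq:geo},
$$\exp_zv=q+w+O(\psi(s)/\eta).$$
Together with \eqref{eq:tan}, this proves the first inequality in \eqref{eq:step}. The second follows from the upper bound on $\|v\|$ above and from $\|v\|\ge d(z,S)-d(\exp_zv,S)$.
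\end{proof}

Next, we show that a fixed number of samples is likely to suffice whenever the radius is not too small.

\begin{lemma}\label{le:prob}
Assume {\bf A1}. There are $\delta,\eta_0,N_*>0$ with the following property. If $z\in B_\delta(p_*)$, $0<r\le\delta$, $8d(z,S)\le r$ and $N\ge N_*$, then the model sampled at radius $r$ as in Step~2 satisfies $\sigma_m(A)\ge\eta_0$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Let $q$ be a point of $S$ nearest to $z$. For small $\delta$, the random point $y_1=\exp_zu_1$ has Lebesgue density at least $c_1r^{-n}$ on $B_r(z)$, with $c_1>0$ independent of $z$ and $r$. This ball contains the Euclidean ball of radius $r/4$ about $q$. Moreover $X(y_1)=O(r)$, so \eqref{eq:geo} and \eqref{eq:cov} give $W_1=DX(y_1)+O(r)$. By Lemma~\ref{le:avg} with $\rho=r/4$,
$$\E|W_1v|\ge\bigl(c_14^{-n}\alpha-O(r)\bigr)|v|,\qquad\forall~v\in\K(p_*)^\perp.$$
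Hence, for small $\delta$, there is $\eta_0>0$ such that $Q:=\E[W_1^*W_1]$ satisfies $\langle Qv,v\rangle\ge4\eta_0^2\|v\|^2$ on this $m$-dimensional subspace.

The operator $A^*A$ is the average of $N$ independent copies of $W_1^*W_1$, whose Frobenius norm is at most $\sqrt nL^2$. Thus $\E\|A^*A-Q\|^2\le nL^4/N$. If $N\ge N_*:=nL^4/\eta_0^4$, Markov's inequality shows that $\|A^*A-Q\|\le3\eta_0^2$ with probability at least $3/4$. In that event $\|Av\|\ge\eta_0\|v\|$ on the same subspace, so $\sigma_m(A)\ge\eta_0$.
\end{proof}

We can now prove the general convergence theorem. The count of failures in its proof is in the spirit of the analysis of probabilistic models in \cite{CS}.

\begin{theorem}\label{th:conv}
Assume {\bf A1}. There are $\eta_*,N_*,C_*>0$ such that the following holds whenever
\begin{equation}\label{eq:par}
0<\eta\le\eta_*,\qquad N\ge N_*,\qquad4C_*\,\omega(R_0)\le\eta,\qquad d(p_0,p_*)\le R_0/32 .
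\end{equation}
\begin{itemize}
\item[(i)] With probability one, the sequence $\{p_k\}$ of Algorithm~\ref{alg} is well-defined, stays in $B_{2R_0}(p_*)$, and either ends at a singularity $\bar p$ or is infinite and converges to a point $\bar p\in S$. In both cases,
\begin{equation}\label{eq:rate}
d(p_{k+1},\bar p)\le\frac{C_*}{\eta}\,\omega\bigl(d(p_k,\bar p)\bigr)\,d(p_k,\bar p),\qquad k=0,1,\dots.
\end{equation}
\item[(ii)] As $\varepsilon\downarrow0$, the expected number of passes needed to produce an iterate with $d(p_k,\bar p)\le\varepsilon$ is $o(\log(1/\varepsilon))$. If $\omega(t)=ct^\mu$, it is $O(\log\log(1/\varepsilon))$.
\end{itemize}
\end{theorem}
\begin{proof}
Take the constants of Lemmas~\ref{le:step} and~\ref{le:prob}, with a common $\delta$. Put $C_*:=16C_1$ and $\eta_*:=\min\{\eta_0,4C_*\omega(\delta/2)\}$. Then \eqref{eq:par} gives $2R_0\le\delta$ and $C_1\omega(R_0)/\eta\le1/64$. Define
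$$\theta(t):=\frac{\omega(t)}{32\,\omega(R_0)},\qquad\text{so that}\qquad\frac{2C_1}{\eta}\omega(t)\le\theta(t)\le\frac1{32},\qquad0<t\le R_0 .$$

\emph{An invariant.} Let $z_0=p_0$, and let $z_j,R_j$ be the values of $z,R$ after the $j$th successful pass. We prove by induction that
\begin{equation}\label{eq:inv}
z_j\in B_{2R_0}(p_*),\qquad0<R_j\le2^{-j}R_0,\qquad d(z_j,S)\le\theta(R_j)R_j .
\end{equation}
For $j=0$ this follows from \eqref{eq:par}. Assume it up to $j$. Failures change neither $z$ nor $R$, so in the next successful pass
$$0<s:=d(z_j,S)+r\le R_j/32+R_j/4=9R_j/32 .$$
Lemma~\ref{le:step} applies and gives $|R_{j+1}-s|\le s/64$. In particular $\psi(s)\le2\psi(R_{j+1})$, and therefore
\begin{equation}\label{eq:succ}
0<R_{j+1}\le\min\{2s,R_j/2\},\qquad\quad d(z_{j+1},S)\le\frac{2C_1}\eta\psi(R_{j+1})\le\theta(R_{j+1})R_{j+1}.
\end{equation}
Also $d(z_{j+1},p_*)\le R_0/32+R_1+\dots+R_{j+1}<2R_0$. This proves \eqref{eq:inv}.

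\emph{The number of passes.} Fix $0<\varepsilon<R_0$, and let $T$ be the number of passes that start with $R>\varepsilon$. Only these passes are counted below. For $0<t\le R_0$, let $I(t)$ be the largest $i\ge1$ with $\tau_i\ge8\theta(t)$. It exists because $0<8\theta(t)\le\tau_1$, and $I(R)$ never decreases during the run. Concavity gives $8\theta(\varepsilon)\ge\varepsilon/(4R_0)$, so
$$I(\varepsilon)\le\log_2\log_2(4R_0/\varepsilon).$$
In terms of the values $i,R$ at its start, call a pass \emph{safe} if $i\le I(R)$, and \emph{productive} if it is successful and $i\ge I(R)$. In a safe pass, $\tau_iR\ge8d(z,S)$ by \eqref{eq:inv}. By Lemma~\ref{le:prob}, it succeeds with conditional probability at least $3/4$, given the past.

In a productive pass, $r\le\tau_{I(R)}R\le\sqrt{8\theta(R)}\,R$, because $\tau_{I(R)}^2=\tau_{I(R)+1}<8\theta(R)$. By \eqref{eq:inv} and \eqref{eq:succ}, the new value of $R$ is at most
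$$\Phi(R):=R\,\min\bigl\{1/2,\ 7\sqrt{\theta(R)}\bigr\}.$$
The function $\Phi$ is increasing, and no pass increases $R$. So there are at most $\nu$ productive passes, where $\nu$ is the number of iterations of $\Phi$ needed to bring $R_0$ to $\varepsilon$ or below. Since $\Phi(t)/t\to0$ as $t\downarrow0$, we have $\nu=o(\log(1/\varepsilon))$. If $\omega(t)=ct^\mu$, then $\Phi(t)=O(t^{1+\mu/2})$ and $\nu=O(\log\log(1/\varepsilon))$.

The excess $\max\{0,i-I(R)\}$ starts at $0$. It increases only in productive passes, each time by at most one, and it decreases by one in every unsafe failure. Hence there are at most $\nu$ unsafe failures. Unsafe successes are productive, so there are at most $2\nu$ unsafe passes in all.

Let $a_t$ and $f_t$ be the numbers of safe successes and safe failures among the first $\min\{t,T\}$ passes. After these passes, $i\ge1+a_t-f_t-\nu$. On the other hand, $i\le I(\varepsilon)+\nu$, since every pass that raises $i$ to a value above $I(\varepsilon)$ is productive. Thus $a_t-f_t\le I(\varepsilon)+2\nu$. The lower bound $3/4$ on the success probability gives $\E[a_t+f_t]\le2\,\E[a_t-f_t]$. Adding the unsafe passes and letting $t\to\infty$, we obtain
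\begin{equation}\label{eq:ET}
\E\,T\le2I(\varepsilon)+6\nu .
\end{equation}

\emph{Convergence.} By \eqref{eq:ET}, with probability one the method either stops or has infinitely many successful passes. Let $\bar p$ be the last $z_j$ in the first case, which is then a singularity. In the second case, $\{z_j\}$ is a Cauchy sequence because $d(z_j,z_{j+1})\le R_{j+1}$, and its limit $\bar p$ lies in $S$ by \eqref{eq:inv}. For $j\ge1$, \eqref{eq:step} and \eqref{eq:succ} give
$$d(z_j,z_{j+1})\le d(z_j,S)+\frac{C_1}\eta\psi(R_j)\le\frac{3C_1}\eta\psi(R_j).$$
Since $\psi(R_{j+1})\le\psi(R_j)/2$, summation yields
\begin{equation}\label{eq:tail}
d(z_j,\bar p)\le\frac{6C_1}\eta\psi(R_j)\le\frac{R_j}8,\qquad j\ge1 .
\end{equation}
If the method does not stop, then each $p_k$ differs from $\bar p$, while $z_j\to\bar p$ and $R_j\to0$. So the test in Step~5 is eventually met for every $k$, and $\{p_k\}$ is an infinite subsequence of $\{z_j\}$.

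Let $p_{k+1}=z_j$. If $X(z_j)=0$, then \eqref{eq:rate} is trivial. Otherwise $R_j\le d(z_j,p_k)\le R_j/8+d(p_k,\bar p)$. Thus $\psi(R_j)\le2\psi(d(p_k,\bar p))$, and \eqref{eq:tail} gives \eqref{eq:rate}. This proves (i).

After $T$ passes, either the method has stopped or $R\le\varepsilon$. In the latter case Step~5 ensures that the current iterate satisfies $d(z,p_k)<R$, so $d(p_k,\bar p)\le2\varepsilon$ by \eqref{eq:tail}. Hence (ii) follows from \eqref{eq:ET} applied to $\varepsilon/2$.
\end{proof}

\subsubsection{Local Convergence for Weakly Regular Vector Fields}
We now obtain the announced improvement of \cite[Theorem~19]{OF}.

\begin{theorem}\label{th:ss}
Let $X$ be a locally Lipschitz continuous vector field on $M$ that is semismooth and weakly regular at a singularity $p_*$. Run Algorithm~\ref{alg} with $m=n$ and data satisfying \eqref{eq:par}. Then, with probability one, it either stops at a singularity or generates a sequence converging Q-superlinearly to $p_*$. The expected number of evaluations needed to stop or to come within distance $\varepsilon$ of $p_*$ is $o(\log(1/\varepsilon))$.

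If $X$ is $\mu$-order semismooth at $p_*$, the convergence has Q-order $1+\mu$ and this expected number is $O(\log\log(1/\varepsilon))$. If $X$ is regular at $p_*$ and $\eta$ is small enough, no sample is drawn and $\{p_k\}$ is the Newton sequence \eqref{eq:NM}.
\end{theorem}
\begin{proof}
Since $\K(p_*)=\{0\}$, condition {\bf A1} holds with $S=\{p_*\}$ and $m=n$. All assertions but the last follow from Theorem~\ref{th:conv}.

If $X$ is regular, then $\sigma_n(V)$ is bounded away from zero for $V\in\partial X(p)$ and $p$ near $p_*$ \cite[Lemma~17]{OF}. By \eqref{eq:par}, $R_0$ is small when $\eta$ is small. Hence every pass has $r=0$ and $v=-V^{-1}X(z)$. The new scale is $R=\|v\|=d(z,\exp_zv)$, so the test in Step~5 is met at every pass.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Corollary~2.4]{CD}, Lemma~\ref{le:cont} and Proposition~\ref{pr:eb} show that {\bf A1} holds with $m=n-\dim\K(p_*)$, after enlarging $c$. If this $m$ is $0$, then \eqref{eq:exp} and the error bound force $X$ to vanish near $p_*$, and there is nothing to solve. In general, $m$ can be found by repeated sampling at $z=p_0$ with $r=R_0/4$. Indeed, by Lemmas~\ref{le:step} and~\ref{le:prob}, the number of singular values of $A$ that are at least $\eta$ never exceeds $m$, and it equals $m$ with probability at least $3/4$.
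\end{remark}

\begin{remark}
The iteration uses neither $\omega$ nor $\mu$. In the $\mu$-order case, the choices $\eta=1/\log(1/R_0)$ and $N=\lceil\log(1/R_0)\rceil$ satisfy the first three conditions in \eqref{eq:par} for all small $R_0$. If also $d(p,p_*)=O(\|X(p)\|^\gamma)$ for some unknown $\gamma>0$, then $R_0=1/\log(1/\|X(p_0)\|)$ satisfies the fourth for all $p_0\neq p_*$ near $p_*$, and no parameter is left to choose. Both properties hold at an isolated zero of a locally Lipschitz semialgebraic map of $\R^n$, by \cite{BDL} and the {\L}ojasiewicz inequality.
\end{remark}

\subsection{Optimality of Weak Regularity}
In this section, we take $M=\R^n$ and show that weak regularity cannot be relaxed. By a \emph{method} we mean any measurable rule generating points $x_1,x_2,\dots$, where $x_{t+1}$ depends only on a random seed and on the germs of $X$ at $x_1,\dots,x_t$. Thus a method may use $X$, the whole of $\partial X$, and any higher derivatives that exist at the points it has visited. The proof hides the singularity in nested balls, a device familiar from oracle lower bounds \cite{NY}.

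\begin{theorem}\label{th:lower}
Let $H:\R^n\to\R^n$ be Lipschitz continuous and positively homogeneous, and suppose that $H(\cdot+e)=H$ for some $e\ne0$. For every countable family of methods, there is a Lipschitz continuous vector field $X$ on $\R^n$ such that:
\begin{itemize}
\item[(i)] $X$ has exactly one singularity $p_*$, it is $1$-order semismooth at $p_*$, and $H_{p_*}=H$;
\item[(ii)] for each method of the family, with probability one, $x_t\ne p_*$ for all $t$, and $|x_t-p_*|\ge8^{-3t}$ for all large $t$.
\end{itemize}
\end{theorem}
\begin{proof}
The map $H$ is invariant under all multiples of $e$, so we may assume $|e|=1$. Its range is a cone equal to $H(e^\perp)$, which has measure zero because $H$ is Lipschitz. Choose $w$ with $-w\notin H(\R^n)$. Fix a smooth $\varphi:\R^n\to[0,1]$ with $\varphi(x)=0$ for $|x|\le1$ and $\varphi(x)=1$ for $|x|\ge2$.

Given signs $\xi_1,\xi_2,\ldots\in\{-1,1\}$, put
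$$\rho_j:=8^{-j},\qquad a_0:=0,\qquad a_{j+1}:=a_j+\tfrac12\xi_{j+1}\rho_je,\qquad D_j:=\{x:|x-a_j|\le2\rho_j\}.$$
Then $D_{j+1}\subset\{x:|x-a_j|\le3\rho_j/4\}$, and the two choices of $\xi_{j+1}$ give disjoint balls $D_{j+1}$. The nested balls shrink to a point $p_*\in\R e$. Define
$$g(x):=\sum_{j\ge0}\rho_j^2\,\varphi\Bigl(\frac{x-a_j}{\rho_j}\Bigr),\qquad\quad X(x):=H(x)+g(x)w .$$
The series and its series of gradients converge uniformly. So $g$ is continuously differentiable with bounded gradient, and both $g$ and $Dg$ vanish at $p_*$.

For $x\ne p_*$, let $J=J(x)$ be the least $j$ with $x\notin D_j$, and put $J(p_*)=\infty$. Near $x\neq p_*$, the terms of $g$ with $j\le J-2$ vanish and those with $j\ge J$ equal $\rho_j^2$. Since $|x-p_*|\ge2\rho_J-3\rho_J/4$, we get
\begin{equation}\label{eq:g}
|x-p_*|\ge\rho_J,\qquad0<g(x)\le C\rho_J^2,\qquad|Dg(x)|\le C\rho_J ,
\end{equation}
for a constant $C$. Moreover, the value of $J$ and the germ of $X$ at $x$ are unchanged if the signs after $\xi_J$ are altered.

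We have $X(p_*)=0$. If $X(x)=0$ with $x\neq p_*$, then $-w=H(x/g(x))$, which is impossible. At points of differentiability, $DH(x)x=H(x)$ and $DH(x)e=0$. These identities pass to limits and convex combinations, so $H(x)+V(p_*-x)=0$ for all $x$ and all $V\in\partial H(x)$. Since $\partial X(x)=\partial H(x)+w\,Dg(x)$, it follows from \eqref{eq:g} that
$$X(x)+V(p_*-x)=O(|x-p_*|^2),\quad\forall~V\in\partial X(x),\qquad\quad X(p_*+u)=H(u)+O(|u|^2).$$
This proves (i) for every choice of signs.

Now let the signs be independent and uniform, and fix a method and its seed. Put $\ell_0:=0$ and $\ell_t:=\max\{J(x_1),\dots,J(x_t)\}$. By induction on $t$, altering the signs after $\xi_{\ell_t}$ changes neither $\ell_t$ nor $x_1,\dots,x_{t+1}$. Hence, conditionally on a finite $\ell_t$ and on $\xi_1,\dots,\xi_{\ell_t}$, the point $x_{t+1}$ is fixed and the later signs are independent and uniform.

For $i\ge0$, the event $\ell_{t+1}>\ell_t+i$ requires $x_{t+1}\in D_{\ell_t+i}$. This ball has $2^i$ disjoint, equally likely positions, so the event has conditional probability at most $2^{-i}$. Therefore every $\ell_t$ is almost surely finite, and the conditional expectation of $(3/2)^{\ell_{t+1}-\ell_t}$ is at most $\sum_{i\ge1}2^{-i}(3/2)^i=3$. By Markov's inequality,
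$$\mathbb P(\ell_t\ge3t)\le3^t(2/3)^{3t}=(8/9)^t .$$
By the Borel--Cantelli lemma and \eqref{eq:g}, almost surely $|x_t-p_*|\ge\rho_{\ell_t}\ge8^{-3t}$ for all large $t$. By Fubini's theorem, for almost every choice of signs these conclusions hold for almost every seed. As the family is countable, one choice of signs serves for all its members.
\end{proof}

\begin{remark}
Take as the family one algorithm with all rational starting points and parameters. For the field of Theorem~\ref{th:lower}, each of these runs almost surely needs at least $\log(1/\varepsilon)/\log512$ evaluations to reach a small accuracy $\varepsilon$, however close to $p_*$ it starts. Together with Theorem~\ref{th:ss}, this gives a dichotomy for every Lipschitz, positively homogeneous $H$. The isolated semismooth singularities with directional derivative $H$ can all be computed locally by one algorithm, with $o(\log(1/\varepsilon))$ expected evaluations, if and only if $H$ satisfies \eqref{eq:WR}.
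\end{remark}

\section{Some Examples}\label{sec:ex}
In this section, we exhibit weakly regular fields, including some that are not regular and have no Lipschitz error bound. We start with absolute value fields on the unit sphere $\mathbb S^n\subset\R^{n+1}$, of the type considered in \cite{OF}. Here subscripts denote coordinates.

\begin{example}
Let $p_*=(0,\dots,0,1)$, let $B$ be any square matrix of order $n+1$, and let $\operatorname{abs}$ be the componentwise absolute value. Define
$$Y(p):=B(p-p_*)-\operatorname{abs}(p)+p_*,\qquad X(p):=(I-pp^T)Y(p).$$
Near $p_*$, the field $X$ is a continuous selection of finitely many smooth fields vanishing at $p_*$. Hence it is $1$-order semismooth at $p_*$. On $T_{p_*}\mathbb S^n=\R^n$ we have $H_{p_*}(u)=B_0u-\operatorname{abs}(u)$, where $B_0$ is the leading $n\times n$ block of $B$. Let $w\in\K(p_*)$. Taking $u$ with large positive entries gives $B_0w=w$, and taking $u$ with large negative entries gives $B_0w=-w$. So $X$ is weakly regular for every $B$, and Algorithm~\ref{alg} converges quadratically.

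Now let $B$ be the identity matrix with its last column replaced by a column of ones. On the open upper hemisphere, $Y_{n+1}=0$ and $Y_j(p)=p_j-|p_j|+p_{n+1}-1$ for $j\le n$. So $p_*$ is the only singularity there. Where all $p_j\ge0$, we have $\|X(p)\|=O(d(p,p_*)^2)$, and the error bound fails. For $n=1$ and $p=(\sin t,\cos t)$ with small $t>0$, the field is $\cos t\,(\cos t-1)\,\partial_t$. The iteration \eqref{eq:NM} then gives $t_{k+1}=t_k/2+O(t_k^3)$, which is only linear.
\end{example}

\begin{example}
On $\R^n$ with $n\ge2$, let $e_1$ be the first coordinate vector, $X(0):=0$ and
$$X(x):=\Bigl(\sum_{j=1}^n\max\{x_j,0\}+e^{-1/|x|^2}\Bigr)e_1,\qquad x\ne0 .$$
The origin is the only singularity, and $X$ is $1$-order semismooth there. Every element of every $\partial X(x)$ has rank at most one, so \eqref{eq:NM} is nowhere defined. On the negative orthant $|X(x)|=e^{-1/|x|^2}$, so no H\"older error bound holds. Nevertheless, $w\in\K(0)$ implies $H_0(w)=H_0(-w)=0$, hence $w=0$, and Theorem~\ref{th:ss} gives quadratic convergence. The field $(x,y)\mapsto(X(x),0)$ on $\R^n\times\R^l$ satisfies {\bf A1} with $S=\{0\}\times\R^l$, so Theorem~\ref{th:conv} also goes beyond error bounds for nonisolated singularities.
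\end{example}

\begin{example}
Let $X(x)=\min\{x,G(x)\}$ componentwise, where $G:\R^n\to\R^n$ is smooth, and let $X(\bar x)=0$. The minimum of two linear forms is invariant under translation by $w$ exactly when both forms vanish at $w$. Thus $\K(\bar x)$ consists of the vectors $w$ such that $w_j=0$ whenever $\bar x_j=0$, and $DG_j(\bar x)w=0$ whenever $G_j(\bar x)=0$. The condition $\K(\bar x)=\{0\}$ is therefore the rank condition of \cite{DIS}.
\end{example}

\section{Conclusions}\label{sec:con}
We showed that the superlinear and $(1+\mu)$-order rates of the Riemannian semismooth Newton method can be attained as soon as the directional derivative has no invariant direction. For isolated singularities, this is the weakest possible condition on that derivative. The gain is specific to nonsmooth fields, since for differentiable ones weak regularity is the same as invertibility of the covariant derivative. The method is local and randomized, and its sample size depends on the field, whereas the bundle step of \cite{CD} uses at most $n$ linearizations when its stronger hypotheses hold. We do not know whether a deterministic method can achieve the same evaluation bounds under weak regularity alone.

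\end{document}
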